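# Pose and Velocity Estimation Using IMU and Corrupted Inertial/Body-Frame Measurements: Global Convergence up to Half the Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of attitude, position and velocity from an exact Inertial Measurement Unit (IMU) and generic inertial-frame and body-frame measurements with bounded reference vectors. Benahmed, Berkane and Hamel proved almost global asymptotic stability for this problem, assuming that every reading is correct and that a 15-dimensional linear system is uniformly observable. We obtain global exponential convergence when a positive fraction of the readings is replaced by arbitrary values, at unknown times and on unknown sensors. The tolerable fraction is governed by the *redundancy* $\alpha^\star\in[0,1]$ of the motion, which is positive under their hypothesis and under a strictly weaker one. Our observer is one self-normalized Riccati equation on polynomials of degree $D$, followed by a static reconstruction. It rejects exactly any corruption of density below $\alpha^\star/(2+3/D)$, and it uses no thresholds or excitation constants. For $D=1$ the Riccati matrix is $12\times12$. The limit $\alpha^\star/2$, approached as $D$ grows, is sharp: above it two motions explain the same record, exactly for periodic or constant reference vectors, and to any accuracy on arbitrarily long windows in general.

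## I. Introduction

An Inertial Navigation System (INS) propagates the attitude, velocity and position of a vehicle from gyroscope and accelerometer signals. Propagation alone cannot remove an initial error, so the IMU is combined with aiding sensors such as GPS receivers, magnetometers, stereo cameras and Doppler radars. These sensors are sometimes grossly wrong. A GPS signal may be reflected or spoofed, and a landmark may be mistaken for another. Such errors can be large, can recur indefinitely, and can imitate a plausible motion.

With correct measurements, convergence is well understood. The invariant extended Kalman filter (IEKF) is locally stable when its linearization is uniformly observable [2]. Almost global asymptotic stability (AGAS) is known for vision aiding [3] and position aiding [4], and hybrid observers are globally exponentially stable with landmark measurements [5].

The closest work is [1], where an observer on $\mathrm{SE}_5(3)$ accepts any combination of four types of measurement. Its main theorem, also presented in the recent tutorial [8], gives AGAS when a 15-dimensional linear pair is uniformly observable. A linear embedding followed by a static reconstruction gives global exponential convergence under observability or rank conditions on the embedding [6], [7]. The design in [7] also estimates biases, semi-globally. None of these results gives convergence under recurring gross errors.

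Gross errors have been studied for linear systems. A *fixed* set of $s$ attacked sensors can be tolerated exactly when observability survives the removal of any $2s$ sensors [9], [10]. For errors that move between sensors, there are batch estimators in discrete time [11], and observers with adaptive saturation that attenuate outliers [12].

In this paper, we keep the model and sensors of [1], including an exact IMU and bounded reference vectors, and strengthen its main theorem as follows.

1. The readings may be arbitrary on an unknown measurable set of time–sensor pairs. The error converges exponentially to zero from every initialization if the density of this set is below $\alpha^\star/(2+3/D)$ (Theorem 1). The hypothesis of [1] implies $\alpha^\star>0$.
2. Every density $\beta<\alpha^\star/2$ is therefore tolerated by a finite-dimensional observer. Its dimension depends only on $\beta/\alpha^\star$, however poorly conditioned the observability Gramian is.
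3. The constant $1/2$ cannot be increased, in the sense stated in Theorem 2.

We know of no earlier recursive observer that approaches this limit for arbitrary measurable corruption.

Several ingredients are borrowed. Linear quaternion measurement equations appear in [13], and our quaternion triple is a form of the trident quaternion [14]. The normalization is modeled on Tyler's scatter estimator [15], which is known to recover a subspace from static data with outliers [16]; see also [17]. The reconstruction minimizes an inverse Christoffel function, a tool used for outlier detection in [18]. The induction in Lemma 3 follows the pattern of Green's hyperplane restriction theorem [19], and the splitting in Theorem 2 is the coding argument used in [9]. The main new steps are Lemmas 3 and 4.

## II. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\dagger$ for the pseudoinverse. The cross-product matrix is $[\cdot]_\times$. The quaternions are $\mathbb H\cong\mathbb R^4$, and $\mathbb R^3$ is identified with the imaginary ones. A unit quaternion $q$ defines the rotation $R(q)x=qx\bar q$.

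For $x\in\mathbb R^n$, let $x^{[D]}$ list the monomials of degree $D$, scaled so that $(u^{[D]})^\top x^{[D]}=(u^\top x)^D$. The matrices $M^{[D]}$ and $M_{[D]}$ are defined by
$$(Mx)^{[D]}=M^{[D]}x^{[D]},\qquad \dot x=Mx\ \Rightarrow\ \tfrac{d}{dt}x^{[D]}=M_{[D]}x^{[D]}.$$
One has $\|M^{[D]}\|\le\|M\|^D$. The space of homogeneous polynomials of degree $D$ on $\mathcal V$ is $\mathcal H_D(\mathcal V)$. We identify a polynomial with its coefficient vector, so that $f(x)=f^\top x^{[D]}$.

For a linear map $C:\mathcal V\to\mathbb R^4$, let $L(C)$ be the matrix of
$$\mathcal H_{D-1}(\mathcal V)^4\ni(h_1,\dots,h_4)\mapsto\sum_l (Cx)_l\,h_l(x).$$
It is linear in $C$. Its range $\mathcal I(C)$ consists of the polynomials in $\mathcal H_D(\mathcal V)$ that vanish on $\ker C$. For $P\succ0$ and $L=L(C)$, put
$$\mathcal Q(P,C):=L(L^\top PL)^\dagger L^\top=\sum_l f_lf_l^\top, \tag{1}$$
where $(f_l)$ is any basis of $\mathcal I(C)$ orthonormal for the inner product $P$. Thus $f^\top P\mathcal QPf$ is the squared $P$-norm of the $P$-orthogonal projection of $f$ onto $\mathcal I(C)$, and $0\preceq\mathcal Q\preceq P^{-1}$.

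## III. Problem Formulation

### A. Kinematic Model

The attitude $R\in\mathrm{SO}(3)$, inertial position $p$ and inertial velocity $v$ satisfy
$$\dot p=v,\qquad \dot v=g+Ra,\qquad \dot R=R[\omega]_\times. \tag{2}$$
Gravity $g\neq0$ is constant. The IMU provides the angular velocity $\omega$ and apparent acceleration $a$, which are locally integrable. A solution of (2) is called a *motion*. The estimation error $e\ge0$ is defined by
$$e^2:=\tfrac12\|\hat R-R\|_F^2+|\hat R^\top\hat p-R^\top p|^2+|\hat R^\top\hat v-R^\top v|^2. \tag{3}$$
The three terms measure the attitude, position and velocity blocks of the right-invariant error of [1].

### B. Objective

**Assumption 1 (Generic outputs).** There are $m$ aiding sensors. The correct readings of sensor $i$ satisfy
$$Ry_i+\gamma_ip+\gamma_i'v=\xi_i, \tag{4}$$
according to one row of the table below, and the correct vectors $\xi_i(t)$ are bounded.

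| Sensor | $y_i$ | $(\gamma_i,\gamma_i')$ | $\xi_i$ |
|---|---|---|---|
| (i) landmark or direction | measured | $(1,0)$ or $(0,0)$ | known constant |
| (ii) inertial position | known lever arm | $(1,0)$ | measured |
| (iii) inertial velocity | $0$ | $(0,1)$ | measured |
| (iv) body velocity | measured | $(0,-1)$ | $0$ |

These are the outputs of [1], where boundedness of $\xi_i$ is also assumed.

A reading is indexed by a pair $(t,i)$. For a measurable set $\mathcal S$ of such pairs, let
$$\operatorname{vol}(\mathcal S):=\frac1m\sum_{i=1}^m\operatorname{Leb}\{t:(t,i)\in\mathcal S\}.$$

**Assumption 2 (Corruption).** Outside an unknown measurable set $\mathcal O$, the observer receives the correct pair $(y_i(t),\xi_i(t))$. On $\mathcal O$ it receives arbitrary measurable values.

Both $\mathcal O$ and the false values may be chosen with full knowledge of the motion and the observer. Let $o(s,t)$ be the volume of the part of $\mathcal O$ with times in $[s,t]$. The *density* of the corruption is $\limsup_{t\to\infty}o(0,t)/t$. The objective is exponential convergence of $e$ to zero for the largest possible density.

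## IV. Main Result

We first write the dynamics and outputs as a homogeneous linear system. We then give the observer and analyze its convergence.

### A. Motivation

With body-frame sensors, the translational error of the observer in [1] depends affinely on the readings. Short bursts of growing amplitude make it unbounded, even at density zero. Running one observer per subset of sensors does not help, since every sensor may fail repeatedly.

We instead limit the *relative* change that any reading can make to the Riccati matrix. A false reading can then raise the cost of the true state only at a bounded logarithmic rate, and a correct one does not raise it at all. The task is to show that correct readings raise the cost of all other states faster.

### B. Pre-Processing of the Measurements: Quaternion Formulation

Let $q(t)$ be a continuous unit quaternion with $R=R(q)$, and set $\chi:=(q,pq,vq)\in\mathbb H^3$. For $x=(x_0,x_1,x_2)\in\mathbb H^3\cong\mathbb R^{12}$, define from the received data
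$$\begin{aligned}\mathcal A(t)x&:=(0,\ x_2,\ gx_0+x_0a)+\tfrac12x\omega,\\ C_i(t)x&:=x_0y_i-\xi_ix_0+\gamma_ix_1+\gamma_i'x_2.\end{aligned} \tag{5}$$

The remaining maps are used only in the analysis. Let $\mathcal W:=\mathbb R^3\times\mathbb H^2$, with elements $w=(\theta,z_1,z_2)$. With $\sigma:=x_0\bar q$ and the correct $\xi_i$, put
$$\begin{aligned}\Pi(t)x&:=(2\operatorname{Im}\sigma,\ x_1\bar q-\sigma p,\ x_2\bar q-\sigma v),\\ Nw&:=(0,\ z_2,\ g\times\theta),\\ H_i(t)w&:=\theta\times\xi_i+\gamma_iz_1+\gamma_i'z_2.\end{aligned} \tag{6}$$
Note that $N^3=0$. On the invariant subspace $\mathcal W_0:=(\mathbb R^3)^3$, the pair $(N,H)$ is the nine-dimensional linearized error system of invariant filtering.

**Proposition 1.** *The map $\Pi$ is onto $\mathcal W$, its kernel is $\mathbb R\chi$, and $\dot\chi=\mathcal A\chi$. Moreover:*

*(a) If $\dot x=\mathcal Ax$, then $w=\Pi x$ satisfies $\dot w=Nw$.*

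*(b) If $(t,i)\notin\mathcal O$, then $(C_ix)\bar q=H_i\Pi x$. In particular, $C_i\chi=0$.*

*(c) If $|x_0|=1$, then*
$$|\Pi x|^2=\tfrac12\|R(x_0)-R\|_F^2+|\bar x_0x_1-R^\top p|^2+|\bar x_0x_2-R^\top v|^2.$$

**Proof.** See Appendix A. ∎

### C. Observer Design

Choose an integer $D\ge1$, a gain $k>0$ and a matrix $P(0)\succ0$ of size $\binom{D+11}{11}$. The observer is
$$\dot P=\mathcal A_{[D]}P+P\mathcal A_{[D]}^\top-\frac km\sum_{i=1}^mP\,\mathcal Q(P,C_i)\,P. \tag{7}$$
With the cost $K_t(x):=(x^{[D]})^\top P(t)^{-1}x^{[D]}$, the estimates are
$$\hat x\in\arg\min_{|x_0|=1}K_t(x),\qquad \hat R=R(\hat x_0),\quad \hat p=\operatorname{Im}(\hat x_1\bar{\hat x}_0),\quad \hat v=\operatorname{Im}(\hat x_2\bar{\hat x}_0). \tag{8}$$
Any minimizer may be used. The reconstruction can be discontinuous, as in [7], but it is not fed back into (7).

For $D=1$, equation (7) reads
$$\dot P=\mathcal AP+P\mathcal A^\top-\frac km\sum_iPC_i^\top(C_iPC_i^\top)^\dagger C_iP,$$
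and (8) is explicit. Partition $P$ into $4\times4$ blocks. Then $\hat x_0$ is a unit eigenvector for the largest eigenvalue of $P_{00}$, and $\hat x_j=P_{j0}P_{00}^{-1}\hat x_0$. For $D>1$, Remark 1 gives a reconstruction that needs only one-variable minimizations.

### D. Error Dynamics

Define
$$J(t):=K_t(\chi(t)),\qquad \bar P:=\Pi^{[D]}P(\Pi^{[D]})^\top,\qquad \mathcal E:=(J\|\bar P\|)^{1/(2D)}.$$
Here $J$ is the cost of the true state, and $\bar P$ is the restriction of $P$ to polynomials in the error.

**Lemma 1.** *Equation (7) has a unique positive definite solution on $[0,\infty)$, and the minimum in (8) is attained. Moreover:*

*(a) $e(t)\le\mathcal E(t)$.*

*(b) $J(t)\le J(s)\exp(k\,o(s,t))$ for $t\ge s$.*

*(c) Fix $t$. For $s\ge t$, put $\Phi(s):=\exp(N(s-t))$ and $G(s):=(\Phi^{[D]})^\top\bar P(s)^{-1}\Phi^{[D]}$. Then, almost everywhere,*
$$\frac km\sum_{i:\,(s,i)\notin\mathcal O}\mathcal Q(G^{-1},H_i\Phi)\ \preceq\ \dot G\ \preceq\ kG. \tag{9}$$

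**Proof.** See Appendix B. ∎

The false values appear in neither (b) nor (c).

### E. Redundancy and Global Exponential Convergence

**Definition 1 (Redundancy).** A number $\alpha\ge0$ is *admissible* if there are $\delta,\mu>0$ such that, for all $t\ge0$ and all nonzero $w\in\mathcal W_0$,
$$\operatorname{vol}\big\{(s,i):\ s\in[t,t+\delta],\ |H_i(s)\exp(N(s-t))w|\ge\mu|w|\big\}\ge\alpha\delta. \tag{10}$$
The *redundancy* $\alpha^\star$ is the supremum of the admissible numbers.

Thus $\alpha^\star$ is the fraction of the readings that can detect the least visible error. It depends only on the true motion and the sensors.

**Lemma 2.** *One has $\alpha^\star>0$ if and only if $(N,H)$ is uniformly observable on $\mathcal W_0$. This holds whenever the pair $(A,C)$ of [1, Theorem 1] is uniformly observable.*

**Proof.** See Appendix C. ∎

Condition (10) concerns one error vector at a time, whereas (9) acts on spaces of polynomials. The next lemma connects the two. Let $\mathcal F$ be the linear space of maps $w\mapsto\theta\times\xi+\gamma z_1+\gamma'z_2$ on $\mathcal W$, with $(\gamma,\gamma',\xi)\in\mathbb R^5$. It is stable under right multiplication by $N$, so $H_i\Phi\in\mathcal F$.

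For a subspace $E$ of the dual space $\mathcal H_D(\mathcal W)^*$, let $E_H$ consist of the elements of $E$ that vanish on $\mathcal I(H)$. Put $\operatorname{rk}_H(E):=\dim E-\dim E_H$.

**Lemma 3.** *Let $\zeta$ be a finite Borel measure on $\mathcal F$ with $\zeta\{H:Hw\ne0\}\ge b$ for every nonzero $w\in\mathcal W$. Then every subspace $E\subset\mathcal H_D(\mathcal W)^*$ satisfies*
$$\int\operatorname{rk}_H(E)\,d\zeta(H)\ge\kappa\,b\dim E,\qquad \kappa:=\frac D{D+3}.$$

**Proof.** See Appendix D. ∎

**Lemma 4.** *For each $\alpha\in(0,\alpha^\star)$ there is $c$, independent of $P(0)$ and of the corruption, such that*
$$\|\bar P(t)\|\le c\,\|\bar P(s)\|\exp\big(-k\kappa\,[\alpha(t-s)-o(s,t)]\big),\qquad t\ge s\ge0.$$

**Proof.** See Appendix E. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\alpha^\star>0$. Choose any $D\ge1$ and $k>0$. For each $\alpha\in(0,\alpha^\star)$ there is $c$ such that, for every $P(0)\succ0$, every corruption and all $t\ge s\ge0$,*
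$$e(t)\le\mathcal E(t)\le c\,\mathcal E(s)\exp\Big(-\frac{k}{2D+6}\Big[\alpha(t-s)-\Big(2+\frac3D\Big)o(s,t)\Big]\Big). \tag{11}$$
*In particular, if the corruption has density*
$$\beta<\frac{\alpha^\star}{2+3/D}, \tag{12}$$
*then $e$ converges to zero exponentially, at every rate below $k[\alpha^\star-(2+3/D)\beta]/(2D+6)$. For $\beta<\alpha^\star/2$, condition (12) holds as soon as $D>3\beta/(\alpha^\star-2\beta)$.*

**Proof.** See Appendix F. ∎

The observer uses none of $\alpha^\star,\beta,\delta,\mu$. The excitation constants $\delta$ and $\mu$ affect $c$ but not the rate.

**Corollary 1.** *Under the hypotheses of [1, Theorem 1], the observer converges exponentially from every initialization for all corruptions of sufficiently small density. Without corruption, it can be started from any prescribed estimate in such a way that $e=0$ is also Lyapunov stable.*

**Proof.** See Appendix F. ∎

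**Remark 1.** If $p$ and $v$ are bounded, (8) can be replaced as follows. For $1\le i<j\le12$, minimize $(u^{[D]})^\top Pu^{[D]}$ over the circle of unit vectors supported on coordinates $i,j$, and call the minimizer $u_{ij}$. Take for $\hat x$ a lowest eigenvector of $\sum u_{ij}u_{ij}^\top$, scaled to $|\hat x_0|=1$. Then $e=O(\mathcal E)$ once $\mathcal E$ is small.

Indeed, each circle contains a vector orthogonal to $\chi$, which equals $\Pi^\top u'$ with $u'$ bounded. Each minimum is therefore $O(\|\bar P\|)$, and Cauchy–Schwarz gives $|u_{ij}^\top\chi|=O(\mathcal E)$. The eleven vectors involving the largest coordinate of $\chi$ then have their other entry at least $1/2$ in modulus. So the second lowest eigenvalue is at least $1/4$, and the angle between $\hat x$ and $\mathbb R\chi$ is $O(\mathcal E)$.

### F. Sharpness and Small Noise

**Theorem 2.** *Let Assumption 1 hold and let $\beta>\alpha^\star/2$.*

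*(a) For all $T,\nu>0$ there are a window $[t,t+T]$, a second motion with the same IMU signals, and a record of readings on the window with the following properties. The two motions are at distance $1$, in the sense of (3), at time $t+T$. For each motion, the record is within $\nu$ of its correct readings outside a set of volume at most $\beta T$.*

*(b) Suppose the $\xi_i$ have a common period, which includes the constant case. Then there are a second motion with the same IMU signals, whose distance from the first does not tend to zero, and a record on $[0,\infty)$ that arises from each of the two motions by a corruption of density at most $\beta$. No estimator converges on both.*

**Proof.** See Appendix G. ∎

Theorem 1, like the theorem of [1], has no small noise. Such noise can be handled by restarting the observer.

**Proposition 2.** *In the setting of Theorem 1, let $p,v,\omega,a$ be bounded and let $P(0)=I$. Suppose the IMU signals and the readings outside $\mathcal O$ carry errors of size at most $\nu$, with direction readings rescaled to their known nonzero length. There are $c,c_1>0$ such that, for small $\nu$, the bound (11) on $e(t)$ holds with $s=0$ for $t\le T_\nu:=c_1^{-1}\log(1/\nu)$.*

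*Suppose also that $o(s,t)\le\beta(t-s)+o_0$ for all $s\le t$, with $\beta$ as in (12). Run two copies, restart them from $I$ alternately every $T_\nu/2$, and read the older one. Then $e(t)=O(\nu^\vartheta)$ uniformly for $t\ge T_\nu/2$, for some $\vartheta>0$.*

**Proof.** See Appendix H. ∎

## V. Application Examples

We evaluate the guarantees analytically for stereo-aided and GPS-aided navigation. No simulations are reported. If the $\xi_i$ are real analytic with a common period, Appendix G shows that
$$\alpha^\star=\frac1m\min_{0\ne w\in\mathcal W_0}\#\{i:\ H_i(s)\exp(Ns)w\not\equiv0\}. \tag{13}$$

*Stereo-aided INS.* Take $m$ landmarks, and let $m_0$ be the largest number on one vertical line. For $w\neq0$, an output $\theta\times\xi_i+z_1(s)$ can vanish identically only if $z_1$ is constant and $\theta$ is vertical and nonzero. The landmarks for which it vanishes are then those on one vertical line, which can be any such line. Hence $\alpha^\star=1-m_0/m$ for every motion.

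For example, two landmarks not on a common vertical give $\alpha^\star=1/2$. The hypothesis of [1] fails in this case (Appendix C), while the $12\times12$ observer tolerates every density below 10%.

*GPS-aided INS.* Take one position sensor without lever arm, and no other aiding. Let $p$ be periodic and analytic, with $\ddot p-g$ not confined to a line through the origin. The figure-eight trajectory of [1] is an example. The output $\theta\times p+z_1$ has second derivative $\theta\times(\ddot p-g)$, so it vanishes identically only for $w=0$. Thus $\alpha^\star=1$, and the receiver may be wrong for any fraction of the time below the following values.

| $D$ | 1 | 2 | 3 | $\to\infty$ |
|---|---|---|---|---|
| Size of $P$ | 12 | 78 | 364 | $\binom{D+11}{11}$ |
| Fraction | $1/5$ | $2/7$ | $1/3$ | $\to1/2$ |

## VI. Conclusion

For an exact IMU and the generic measurements of [1], global exponential convergence survives arbitrary corruption of a positive fraction of the aiding data. A family of self-normalized Riccati equations covers every density below half the redundancy, and above that value the data become ambiguous in the sense of Theorem 2.

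The observer grows quickly with $D$, so the high degrees are mainly of theoretical interest. The constant $c$ comes from a compactness argument and is not explicit. We do not treat IMU biases, gross IMU errors or the boundary case $\beta=\alpha^\star/2$.

## Appendix

### A. Proof of Proposition 1

The identities $\dot q=\frac12q\omega$ and $(Ra)q=qa$ give $\dot\chi=\mathcal A\chi$. Surjectivity of $\Pi$ is clear. Also, $\Pi x=0$ means that $\sigma$ is real and $x=\sigma\chi$.

Along $\dot x=\mathcal Ax$ we have $\dot\sigma=0$, $\dot z_1=z_2$ and
$$\dot z_2=g\sigma+\sigma Ra-\sigma(g+Ra)=g\sigma-\sigma g=g\times\theta.$$
This proves (a). For a correct reading, (4) gives
$$(C_ix)\bar q=\sigma Ry_i-\xi_i\sigma+\gamma_i(z_1+\sigma p)+\gamma_i'(z_2+\sigma v)=\sigma\xi_i-\xi_i\sigma+\gamma_iz_1+\gamma_i'z_2,$$
which proves (b).

For (c), let $\phi$ be the angle of $R(\sigma)$. Then $|\theta|^2=4\sin^2(\phi/2)=\frac12\|R(x_0)-R\|_F^2$. Finally, $\bar x_0z_1q=\bar x_0x_1-R^\top p$, and likewise for $z_2$. ∎

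### B. Proof of Lemma 1

By (1), $\mathcal Q(P,C)$ depends on $C$ only through the subspace $\mathcal I(C)$. It is locally Lipschitz in $P\succ0$, uniformly over subspaces, and is measurable in time. In coordinates moving with $\mathcal A_{[D]}$, equation (7) gives $-kP\preceq\dot P\preceq0$. So the solution is unique, global and positive definite.

(a) Cauchy–Schwarz gives $f(x)^2\le(f^\top Pf)K_t(x)$. Take $f(x)=(u^\top\Pi x)^D$ and maximize over unit $u$ to get
$$|\Pi x|^{2D}\le\|\bar P\|K_t(x).$$
By Proposition 1(c), $K_t$ is therefore coercive on $\{|x_0|=1\}$ and attains its minimum. Since $\hat R^\top\hat p=\operatorname{Im}(\bar{\hat x}_0\hat x_1)$, and likewise for $\hat v$, the same identity gives $e\le|\Pi\hat x|$. Now use $K_t(\hat x)\le J$.

(b) Along any solution of $\dot x=\mathcal Ax$,
$$\frac d{dt}K_t(x)=\frac km\sum_i(x^{[D]})^\top\mathcal Q(P,C_i)x^{[D]}\ge0. \tag{14}$$
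Take $x=\chi$. For a correct reading, every element of $\mathcal I(C_i)$ vanishes at $\chi$, so the summand is zero. Any other summand is at most $J$.

(c) Put $B:=G^{-1}$. For $f\in\mathcal H_D(\mathcal W)$, let $\iota_sf:=f\circ(\Phi(s)^{-1}\Pi(s))$. By construction, $\iota_s$ is an isometry from the inner product $B(s)$ into the inner product $P(s)$.

By Proposition 1(a), $\iota_sf$ is constant along solutions of $\dot x=\mathcal Ax$, so $\frac d{ds}\iota_sf=-\mathcal A_{[D]}^\top\iota_sf$. Therefore
$$-f^\top\dot Bf=\frac km\sum_i(\iota_sf)^\top P\mathcal Q(P,C_i)P(\iota_sf).$$
Each summand is the squared norm of a projection of $\iota_sf$, so it lies in $[0,f^\top Bf]$.

For a correct reading, Proposition 1(b) gives $\iota_s\mathcal I(H_i\Phi)\subset\mathcal I(C_i)$. Projecting onto this smaller space shows that the summand is at least $f^\top B\mathcal Q(B,H_i\Phi)Bf$. Since $\dot G=-G\dot BG$, (9) follows. ∎

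### C. Proof of Lemma 2

Uniform observability means that there are $\delta,\mu_0>0$ such that, for every $t$ and unit $w\in\mathcal W_0$, the vol-integral of $|H_i(s)\exp(N(s-t))w|^2$ over $[t,t+\delta]$ is at least $\mu_0\delta$.

Condition (10) gives this with $\mu_0=\alpha\mu^2$. Conversely, the integrand is bounded by some $M$, so uniform observability gives (10) with $\mu^2=\mu_0/2$ and $\alpha=\mu_0/(2M)$.

After rotating its state and outputs by $R$, which preserves norms, the pair of [1] becomes
$$\dot z_1=z_2,\quad \dot z_2=Zg,\quad \dot Z=0,\qquad\text{with outputs }\ \gamma_iz_1+\gamma_i'z_2-Z\xi_i,$$
where $Z\in\mathbb R^{3\times3}$. Its restriction to $Z=-[\theta]_\times$ is $(N,H)$ on $\mathcal W_0$, which proves the implication.

The converse fails. With two landmarks, take $n\neq0$ orthogonal to $g$ and $\xi_1-\xi_2$. Then $Z=nn^\top$, $z_1=Z\xi_1$, $z_2=0$ has zero output. ∎

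### D. Proof of Lemma 3

Say that a family of linear maps on $\mathcal V$ has *depth at most $n$* if every strictly decreasing chain
$$\mathcal V\supsetneq\ker H^1\supsetneq\ker H^1\cap\ker H^2\supsetneq\cdots$$
formed from the family has at most $n$ steps.

*Step 1: $\mathcal F$ has depth at most 4.* Consider finitely many members, and let $\mathcal R\subset\mathbb R^5$ be the span of their parameters. Let $d_1\le2$ be the dimension of the projection of $\mathcal R$ onto $(\gamma,\gamma')$. Let $d_0\in\{3,1,0\}$ be the dimension of
$$\{\theta:\ \theta\times\xi=0\ \text{ whenever }(0,0,\xi)\in\mathcal R\}.$$
The common kernel has dimension $d_0+4(2-d_1)$. As $\mathcal R$ grows, each of the two terms is nonincreasing and can drop at most twice.

*Step 2: reduction.* We may assume $b>0$ and rescale $\zeta$ so that $b=1$. Put $\rho(E):=\int\operatorname{rk}_H(E)\,d\zeta$. We show that
$$\rho(E)\ge\frac D{D+n-1}\dim E \tag{15}$$
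for every space $\mathcal V$, every measure satisfying the hypothesis on a family of depth at most $n$, and every $E\subset\mathcal H_D(\mathcal V)^*$. We use induction on $n+D$.

The case $\mathcal V=0$ is trivial. Otherwise, discard any mass at $H=0$. The remaining mass is $M\ge1$.

If $n=1$, every nonzero $H$ in the family is injective, since the hypothesis would otherwise supply a second step in the chain. Then $\mathcal I(H)=\mathcal H_D(\mathcal V)$ and (15) holds. Assume from now on that $n\ge2$.

*Step 3: superadditivity.* For a linear form $\ell$, define $\partial_\ell:\mathcal H_D^*\to\mathcal H_{D-1}^*$ by $(\partial_\ell u)(h)=u(\ell h)$, and let $E':=E\cap\ker\partial_\ell$. The map $\partial_\ell$ sends $E_H$ into $(\partial_\ell E)_H$, with kernel $E'_H$. Hence $\dim E_H\le\dim E'_H+\dim(\partial_\ell E)_H$, and so
$$\rho(E)\ge\rho(E')+\rho(\partial_\ell E).$$
In degree zero we use $\mathcal I(H)=0$, so that $\rho=0$.

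*Step 4: induction.* Fix a nonzero $H'$ in the family, and apply Step 3 successively to its four rows. This bounds $\rho(E)$ below by $\rho(E_{H'})$ plus the values of $\rho$ on four subspaces of $\mathcal H_{D-1}(\mathcal V)^*$ whose dimensions sum to $\operatorname{rk}_{H'}(E)$.

Restriction of polynomials identifies $E_{H'}$ with a subspace of $\mathcal H_D(\ker H')^*$, and it maps $\mathcal I(H)$ onto $\mathcal I(H|_{\ker H'})$. The restricted family satisfies the hypothesis and has depth at most $n-1$. By induction,
$$(D+n-2)\rho(E)\ge D\dim E_{H'}+(D-1)\operatorname{rk}_{H'}(E)=D\dim E-\operatorname{rk}_{H'}(E).$$
Average over $H'$ with law $\zeta/M$. The mean of $\operatorname{rk}_{H'}(E)$ is $\rho(E)/M\le\rho(E)$, which gives (15). Taking $n=4$ proves the lemma. ∎

### E. Proof of Lemma 4

For later use, we assume only the weaker upper bound $\dot G\preceq k'G$ in (9), with $k':=k+2$.

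Let $d:=\dim\mathcal H_D(\mathcal W)$. Write $\lambda_1\le\dots\le\lambda_d$ for eigenvalues, and put $\Lambda_j:=\sum_{l\le j}\log\lambda_l$. Since $N^3=0$, there is $c_0$, depending only on $D$ and $g$, such that
$$|\log\lambda_l(G(s))-\log\lambda_l(\bar P(s)^{-1})|\le c_0\log(2+s-t). \tag{16}$$
Fix an admissible $\alpha_1>\alpha$ with constants $\delta,\mu$. Choose a multiple $T$ of $\delta$ such that
$$1+c_0\log(2+T)\le k\kappa(\alpha_1-\alpha)T. \tag{17}$$
We work on a block $[t,t+T]$ and write $o=o(t,t+T)$.

*Step 1: excitation by correct readings.* Condition (10) extends to $\mathcal W$ with $\mu/\sqrt2$ in place of $\mu$. Indeed, the real and imaginary parts of $w$ produce orthogonal outputs. The real part $(0,b_1,b_2)$ gives the same output norm as $(0,b_1n,b_2n)\in\mathcal W_0$, for any unit $n\in\mathbb R^3$.

Let $\zeta$ be the image of vol, restricted to the correct readings of the block, under $(s,i)\mapsto H_i(s)\Phi(s)$. It has mass at most $T$ and is supported in a fixed compact subset of $\mathcal F$. Concatenating $T/\delta$ windows gives a fixed $\mu_1>0$ such that
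$$\zeta\{H:|Hw|\ge\mu_1|w|\}\ge\alpha_1T-o\qquad(0\ne w\in\mathcal W). \tag{18}$$

*Step 2: growth below a spectral gap.* We claim that there is $\Gamma>0$, the same for all blocks, initializations and corruptions, with the following property. If $j=d$, or if $\log(\lambda_{j+1}/\lambda_j)\ge2\Gamma$ at $G(t+T)$, then
$$\Lambda_j(G(t+T))-\Lambda_j(G(t))\ge jk\kappa(\alpha_1T-o)-1. \tag{19}$$

Suppose not, and take a sequence of counterexamples with $\Gamma\to\infty$. Let $E_s$ be the span of the $j$ lowest eigenvectors of $G(s)$. Along a subsequence, $j$ is fixed, $o\to o_\infty$, $E_{t+T}\to E$, and $\zeta\to\zeta_\infty$ weakly. The sets in (18) are closed, so (18) passes to the limit. Regard $E$ as a space of functionals $f\mapsto u^\top f$. Lemma 3 gives
$$\int\operatorname{rk}_H(E)\,d\zeta_\infty\ge j\kappa(\alpha_1T-o_\infty). \tag{20}$$

Throughout the block, $G(s)\preceq G(t+T)\preceq\exp(k'T)G(s)$. For $j<d$ this gives, uniformly in $s$,
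$$\frac{\lambda_j(G(s))}{\lambda_{j+1}(G(s))}\le\exp(k'T-2\Gamma)\to0. \tag{21}$$
Moreover, a unit $u\in E_s$ satisfies $u^\top G(t+T)u\le\exp(k'T)\lambda_j(G(t+T))$. Its squared distance to $E_{t+T}$ is thus at most $\exp(k'T-2\Gamma)$. Hence $E_s\to E$ uniformly in $s$.

By (21), $\Lambda_j$ is smooth near $G(s)$. Put $B=G(s)^{-1}$, and let $f^\parallel$ denote the Euclidean projection of $f$ onto $E_s$. The derivative of $\Lambda_j$ in the direction $ff^\top$ is $(f^\parallel)^\top Bf^\parallel$. By (1) and (9),
$$\frac d{ds}\Lambda_j(G(s))\ge\frac km\sum_{i:\,(s,i)\notin\mathcal O}\ \sum_l(f_{il}^\parallel)^\top Bf_{il}^\parallel, \tag{22}$$
where $(f_{il})_l$ is any $B$-orthonormal basis of $\mathcal I(H_i\Phi)$.

Let the columns of $U$ be an orthonormal basis of $E$. For $\eta>0$, let $r_\eta(H)$ count the singular values of $U^\top L(H)$ that exceed $\eta$. This function is bounded and lower semicontinuous, and it increases to $\operatorname{rk}_H(E)$ as $\eta\downarrow0$.

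Fix $\eta$. Since $L(H)$ is bounded and $E_s\to E$, there is $\eta'>0$ such that, far enough along the sequence, $\mathcal I(H)$ contains a subspace of dimension $r_\eta(H)$ on which $|f^\parallel|\ge\eta'|f|$. The vectors $f^\parallel$ and $f^\perp:=f-f^\parallel$ are $B$-orthogonal, and on this subspace
$$\frac{(f^\perp)^\top Bf^\perp}{f^\top Bf}\le\frac{\lambda_j(G(s))}{\eta'^2\lambda_{j+1}(G(s))}\to0.$$
When $j=d$, one simply has $f^\perp=0$.

Choose the basis in (22) to extend a basis of this subspace. The inner sum is then at least $r_\eta(H_i\Phi)$ minus a term that tends to zero uniformly. Integrating and using weak convergence, we find that the lower limit of the left side of (19) is at least $k\int r_\eta\,d\zeta_\infty$. Letting $\eta\downarrow0$ and using (20) contradicts the failure of (19).

*Step 3: a potential that selects a gap.* Put $A_j:=\Lambda_j/j$ and
$$\Psi(G):=\min_{1\le j\le d}\big(A_j(G)-\Gamma j\big).$$
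Then $|\Psi-\log\lambda_1|\le\Gamma d$. If $j<d$ attains the minimum, comparison with its neighbors gives
$$\begin{aligned}\log\lambda_{j+1}&=A_j+(j+1)(A_{j+1}-A_j)\ge A_j+(j+1)\Gamma,\\ \log\lambda_j&=A_j+(j-1)(A_j-A_{j-1})\le A_j+(j-1)\Gamma.\end{aligned}$$
For $j=1$ the second line reads $\log\lambda_1=A_1$.

So (19) applies to any index attaining $\Psi(G(t+T))$. Dividing it by $j$ yields
$$\Psi(G(t+T))\ge\Psi(G(t))+k\kappa(\alpha_1T-o)-1.$$
The function $\Psi$ is 1-Lipschitz in the maximum norm of the logarithms of the eigenvalues. By (16) and (17),
$$\Psi(\bar P(t+T)^{-1})\ge\Psi(\bar P(t)^{-1})+k\kappa(\alpha T-o).$$
Sum over consecutive blocks. A last incomplete block costs only a constant, by (16) and $\dot G\succeq0$. Since $\lambda_1(\bar P^{-1})=1/\|\bar P\|$, the lemma follows. ∎

### F. Proofs of Theorem 1 and Corollary 1

Multiply the bounds of Lemma 1(b) and Lemma 4 and take the $2D$-th root. The exponent is
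$$-\frac{k\kappa}{2D}\big[\alpha(t-s)-(1+\kappa^{-1})o(s,t)\big],$$
which is that of (11). Lemma 1(a) gives the first inequality in (11). The remaining assertions follow by taking $\alpha$ close to $\alpha^\star$. ∎

The first assertion of Corollary 1 follows from Lemma 2. For the second, let $\hat\Pi$ be the map (6) built from the prescribed initial estimate. Write $|x_0|^2+|\hat\Pi x|^2=|Mx|^2$ with $M$ invertible, and take $P(0)^{-1}=(M^{[D]})^\top M^{[D]}$. Then $K_0=(1+|\hat\Pi x|^2)^D$ on $\{|x_0|=1\}$, so (8) returns the prescribed estimate at time zero.

Let $x$ be obtained by flowing $\hat x(t)$ back to time zero under $\mathcal A$, which preserves $|x_0|$. Without corruption, (14) gives
$$K_0(x)\le K_t(\hat x(t))\le J(t)=J(0).$$
By Proposition 1(c), this means $|\hat\Pi x|\le e(0)$, and the triangle inequality gives $|\Pi(0)x|\le2e(0)$. Hence $e(t)\le2\|\exp(Nt)\|\,e(0)$.

This bound controls every finite time interval. Since $\mathcal E(0)$ is bounded for $e(0)\le1$, (11) controls all later times. Stability follows. ∎

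### G. Proofs of Theorem 2 and Formula (13)

We first realize linearized errors by actual motions. Let $w(s)=(\theta,z_1,z_2)\in\mathcal W_0$ solve $\dot w=Nw$, with $|\theta|\le2$. Choose a rotation $S$ about $\theta$ with $S-S^\top=[\theta]_\times$, so that $S^2-I=S[\theta]_\times$. Put
$$R'=S^2R,\qquad p'=S^2p+Sz_1,\qquad v'=S^2v+Sz_2.$$
This solves (2) with the same IMU signals, because
$$\dot v'=S^2g+R'a-(S^2-I)g=g+R'a.$$
Its distance (3) from the first motion is $|w(s)|$. Moreover,
$$R'y_i+\gamma_ip'+\gamma_i'v'-\xi_i=SH_iw.$$
So the correct readings of the two motions differ in norm by exactly $|H_i(s)w(s)|$.

(a) Choose $\alpha\in(\alpha^\star,2\beta)$. Since $\alpha$ is not admissible, (10) fails for $\delta=T$ and $\mu=\nu/\|\exp(-NT)\|$, at some $t$ and $w(t)$. Scale $w$ so that $|w(t+T)|=1$. The readings of the two motions then differ by at most $\nu$ outside a set of volume less than $2\beta T$.

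Split that set into two parts of equal volume. Use the readings of the second motion on one part and those of the first motion everywhere else. This record has the required properties.

(b) Let $\tau$ be the period, and fix any $\alpha>\alpha^\star$ and $T>0$. Take failures of (10) with $\delta=T$ and $\mu\to0$. By periodicity and compactness, we may assume that their starting times and unit initial errors converge. Fatou's lemma gives $t$ and a nonzero solution $w(\cdot)$ with
$$\operatorname{vol}\{(s,i):\ s\in[t,t+T],\ H_i(s)w(s)\ne0\}\le\alpha T. \tag{23}$$

Now take $\alpha<2\beta$ and $T=n\tau$, where $n>2$ satisfies $\alpha n/(n-2)\le2\beta$. For each $(s,i)$, the map $j\mapsto H_i(s)w(s+j\tau)$ is a polynomial of degree at most two. Let $\mathcal B$ be the $\tau$-periodic set of pairs for which this polynomial is nonzero. A nonzero one has at most two roots, so (23) shows that $\mathcal B$ has density at most $\alpha n/(n-2)\le2\beta$.

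Scale $w$ so that $|\theta|\le2$. The two motions have identical readings outside $\mathcal B$. Split $\mathcal B$ into two periodic halves and form the record as in (a). The distance $|w(s)|$ does not tend to zero, because $w$ is a nonzero polynomial in $s$. ∎

In (13), the inequality $\le$ is immediate from (10). For the reverse, apply (23) with any $\alpha>\alpha^\star$, and note that a nonzero analytic function vanishes only on a null set. ∎

### H. Proof of Proposition 2

Here $c$ denotes constants independent of $\nu$ and of the corruption. Since $\mathcal A$ is bounded and $0\preceq P\mathcal QP\preceq P$, the condition number of $P(t)$ is at most $\exp(ct)$.

Consider a reading outside $\mathcal O$. If $(\gamma_i,\gamma_i')\ne0$, all four singular values of $C_i$ are at least one. For a direction reading with $|y_i|=|\xi_i|$, they are $2|\xi_i|,2|\xi_i|,0,0$. In both cases, noise moves $\ker C_i$, and hence $\mathcal I(C_i)$, by an orthogonal map within $c\nu$ of the identity.

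In the $P$-norm, that map and its inverse are within $c\nu\exp(ct)$ of the identity. So the noisy and noise-free $P$-orthogonal projectors differ by at most such an amount. The perturbation of $\mathcal A_{[D]}$ has the same bound in this norm.

Thus $P$ satisfies the noise-free equation (7), with the same false readings, up to a term $\Delta$ with
$$-\varepsilon P\preceq\Delta\preceq\varepsilon P,\qquad \varepsilon(t)=c\nu\exp(ct).$$
For $c_1$ large and $\nu$ small, both $\varepsilon$ and $\int_0^t\varepsilon$ are at most one on $[0,T_\nu]$.

Replace $P$ by $\exp(-\int_0^t\varepsilon)P$. This leaves the estimates unchanged. Since (7) is homogeneous of degree one, the extra term now lies between $-2\varepsilon P$ and $0$. Hence Lemma 1(b) holds with an additional factor $\exp(2)$, and (9) holds with upper bound $(k+2)G$. Appendix E covers this case, so (11) follows on $[0,T_\nu]$.

At every restart, $\mathcal E$ is bounded by a fixed constant because the motion is bounded. The older copy has age between $T_\nu/2$ and $T_\nu$. Its error is therefore $O(\exp(-\lambda T_\nu/2))$ for some $\lambda>0$, which is $O(\nu^\vartheta)$ with $\vartheta=\lambda/(2c_1)$. ∎
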